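\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\IRONfi}{\textsc{IRON}\(_{\mathrm{FI}}\)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of Mean-Square Contraction for IRON\\[2mm]
\large One Equation, One Inner Product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leplat and Hildebrand proved that \IRONfi{}, the Backward--Euler discretization of a noisy accelerated gradient flow, satisfies a Lyapunov recursion whose contraction factor and noise term are both \(O(1/\alpha)\) in the stepsize \(\alpha\). Their argument passes through six lemmas and a one-step energy estimate. We prove the full theorem from a single inner product. Once the velocity is removed, the scheme is a heavy-ball equation in which every term except the gradient carries a negative power of \(\alpha\), and strong convexity turns this into a bound on the error. The proof uses no energy function, no proximal reformulation and no Lipschitz bound on the gradient. Its constants are explicit, and its noise constant is the smallest possible. The same equation identifies the large-step limit of the scaled error for nonquadratic objectives, and it covers varying steps and inexact solves.
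\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
For an explicit stochastic method, a longer step usually means a noisier iterate. The main theorem of Leplat and Hildebrand~\cite[Theorem~3.1]{LH} shows the reverse for their fully implicit method \IRONfi{}: its long-run mean-square error is \(O(\sigma^2/\alpha)\). They obtain this by balancing a perturbation of growing variance against a resolvent of growing strength. This note shows that the exponent can be read directly from the discretized equation.

\paragraph{Mathematical setup.}
Given \(f:\R^n\to\R\), a constant \(\mu>0\) and a covariance \(\Sigma\succeq0\), the underlying flow is
\begin{equation}\label{eq:sde}
dx_t=(v_t-x_t)\,dt,\qquad
dv_t=\Big(\frac{\mu}{\gamma}(x_t-v_t)-\frac1\gamma\nabla f(x_t)\Big)dt+\Sigma^{1/2}dW_t .
\end{equation}
As in the theorem of~\cite{LH}, the damping \(\gamma>0\) is an arbitrary fixed number. It varies only in Section~\ref{sec:varying}.

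\paragraph{Minimal assumptions.}
\begin{assumption}[Strong convexity]\label{ass:sc}
The function \(f\) is differentiable, and for all \(x,y\),
\[
f(x)-f(y)-\ip{\nabla f(y)}{x-y}\ge\frac\mu2\norm{x-y}^2 .
\]
Its minimizer is denoted by \(x^\star\).
\end{assumption}

\begin{assumption}[Noise]\label{ass:noise}
The vectors \(\zeta_0,\zeta_1,\dots\) are independent with law \(\mathcal N(0,\Sigma)\), and \(\sigma^2\ge\tr(\Sigma)\). The initial state \((x_0,v_0)\) is square integrable and independent of them; it may be deterministic.
\end{assumption}

These are the hypotheses of~\cite{LH} with \(L\)-smoothness omitted.

\subsection{Related work.}

\emph{The original proof.}
The theorem, and the lagged Lyapunov quantity in its statement, are due to~\cite{LH}. We know of no other proof of it. The argument there rewrites each step as a proximal map and estimates the map's Lipschitz constant, its center and its scaling in \(\alpha\). It then passes from distances to the energy \(f(x_k)-f(x^\star)+\frac\gamma2\norm{v_k-x^\star}^2\), returns to distances using smoothness and a velocity bound, and tunes the lag weight to the resulting constants.

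\emph{Heavy-ball and inertial proximal methods.}
Luo and Chen~\cite{LC} introduced the noiseless flow, wrote it as a heavy-ball equation in the sense of Polyak~\cite{Polyak}, and proved energy decay for its implicit discretization. Implicit three-term discretizations of heavy-ball equations go back to Alvarez~\cite{Alvarez} and Alvarez and Attouch~\cite{AA}. Pairing an implicit step with its own error is the classical way to exploit strong monotonicity~\cite{Rockafellar}, and it also underlies the resolvent lemma of~\cite{LH}.

\emph{Implicit methods with noise.}
Kim, Toulis and Kyrillidis~\cite[Theorem~5]{KTK} prove a two-step mean-square inequality for a proximal method with momentum, also without smoothness. In their analysis the noise is added after the implicit step, and its contribution grows with the stepsize. Hodgkinson, Salomone and Roosta~\cite{HSR} give a large-step Gaussian limit for implicit overdamped Langevin schemes. Proposition~\ref{prop:constant} below is an inertial counterpart of that result.

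\emph{Positioning.}
Each tool used here is classical. The observation is that, applied to the heavy-ball form, one use of strong monotonicity already gives the recursion. The estimates on the proximal parameters, the center, the velocity and the energy are then unnecessary, and the lag weight needs no tuning.

\subsection{Contributions.}
First, we give a self-contained proof of every assertion of~\cite[Theorem~3.1]{LH}. It consists of the identity~\eqref{eq:hb} and the few lines following Theorem~\ref{thm:main}.

Second, the constants depend only on \(\gamma/\mu\), whereas the contraction constant obtained in~\cite{LH} also depends on \(L\). The noise constant \(\gamma^2/\mu^2\) is optimal, and the same proof improves the contraction factor to the optimal order \(\alpha^{-2}\).

Third, we derive the exact large-step constant and the extensions to varying steps and inexact solves. The main proof does not depend on these complements.

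\subsection{Notation.}
Norms and inner products are Euclidean, and \(\norm{Z}_{L^2}:=(\E\norm Z^2)^{1/2}\). We write
\[
e_k:=x_k-x^\star,\qquad r:=\gamma/\mu .
\]

\subsection{Organization of the paper.}
Section~\ref{sec:model} removes the velocity from the scheme. Section~\ref{sec:theory} proves the main theorem and states the complements, whose proofs are in Appendix~\ref{app}. Section~\ref{sec:conclusion} concludes.

\section{Model - From the implicit step to a heavy-ball equation}\label{sec:model}

\subsection*{Step 1: The scheme}
\IRONfi{} is Backward Euler for~\eqref{eq:sde} with step \(\alpha\), as defined in~\cite[Eqs.~(2)--(3)]{LH}:
\begin{align}
\frac{x_{k+1}-x_k}{\alpha}&=v_{k+1}-x_{k+1},\label{eq:x}\\
\frac{v_{k+1}-v_k}{\alpha}&=\frac\mu\gamma(x_{k+1}-v_{k+1})-\frac1\gamma\nabla f(x_{k+1})+\frac{\zeta_k}{\sqrt\alpha}.\label{eq:v}
\end{align}

\subsection*{Step 2: Remove the velocity}
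Equation~\eqref{eq:x} says that \(v_k=x_k+(x_k-x_{k-1})/\alpha\) for \(k\ge1\). Setting \(x_{-1}:=x_0-\alpha(v_0-x_0)\) makes this true for \(k=0\) as well. Substitute for both \(v_k\) and \(v_{k+1}\) in~\eqref{eq:v} and multiply by \(\gamma\). For every \(k\ge0\),
\begin{equation}\label{eq:hb}
\gamma\,\frac{e_{k+1}-2e_k+e_{k-1}}{\alpha^2}
+(\gamma+\mu)\,\frac{e_{k+1}-e_k}{\alpha}
+\nabla f(x_{k+1})
=\frac{\gamma}{\sqrt\alpha}\,\zeta_k .
\end{equation}
This equation determines \(x_{k+1}\) uniquely, since it is the optimality condition for \(f\) plus a convex quadratic. In particular, \(\zeta_k\) is independent of \((e_k,e_{k-1})\).

\section{Theory}\label{sec:theory}

\subsection{Background}
Adding the inequality of Assumption~\ref{ass:sc} at \((x,y)\) and at \((y,x)\) gives \(\ip{\nabla f(x)-\nabla f(y)}{x-y}\ge\mu\norm{x-y}^2\). The main proof needs only the case \(y=x^\star\):
\begin{equation}\label{eq:mono}
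\ip{\nabla f(x)}{x-x^\star}\ge\mu\norm{x-x^\star}^2 .
\end{equation}

\subsection{Constant-stepsize mean-square analysis}

\begin{theorem}[Theorem~3.1 of \cite{LH}, with explicit constants]\label{thm:main}
Let Assumptions~\ref{ass:sc}--\ref{ass:noise} hold, and let \(\alpha\ge1\) and \(\gamma>0\). Set
\[
G:=1+2(1+3r)^2,\qquad C:=r^2,\qquad\theta:=1/\alpha,\qquad
V_k:=\E\norm{e_k}^2+\theta\,\E\norm{e_{k-1}}^2 .
\]
Then every \(V_k\) is finite, and for all \(k\ge0\),
\begin{equation}\label{eq:rec}
V_{k+1}\le\frac G\alpha\,V_k+\frac{C\sigma^2}{\alpha}.
\end{equation}
If \(\alpha>G\) and \(\rho:=G/\alpha\), then for all \(k\ge1\),
\begin{equation}\label{eq:unrolled}
\E\norm{e_k}^2\le V_k
\le\rho^{k-1}V_1+\frac{C\sigma^2}{\alpha}\cdot\frac{1-\rho^{k-1}}{1-\rho}
\le\rho^{k-1}V_1+\frac{C\sigma^2}{\alpha(1-G/\alpha)} .
\end{equation}
If \(\alpha\ge2G\), then \(\limsup_{k\to\infty}\E\norm{e_k}^2\le2C\sigma^2/\alpha\).
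\end{theorem}

\begin{proof}
Divide~\eqref{eq:hb} by \(\mu\) and move the old iterates to the right:
\begin{equation}\label{eq:split}
\Big(\frac{1+r}{\alpha}+\frac r{\alpha^2}\Big)e_{k+1}+\frac{\nabla f(x_{k+1})}{\mu}
=d_k+\frac{r\zeta_k}{\sqrt\alpha},
\qquad
d_k:=\frac1\alpha\Big[\Big(1+r+\frac{2r}\alpha\Big)e_k-\frac r\alpha\,e_{k-1}\Big].
\end{equation}
By~\eqref{eq:mono}, the inner product of the left side with \(e_{k+1}\) is at least \(\norm{e_{k+1}}^2\). Cauchy--Schwarz therefore gives
\[
\norm{e_{k+1}}\le\norm{d_k+r\zeta_k/\sqrt\alpha}.
\]
Square and take expectations. Since \(\zeta_k\) is centered and independent of \(d_k\),
\[
\E\norm{e_{k+1}}^2\le\E\norm{d_k}^2+\frac{r^2\sigma^2}{\alpha}.
\]
Using \(\alpha\ge1\), then \(\norm{a+b}^2\le2\norm a^2+2\norm b^2\), and finally \(\alpha^{-2}\le\theta\), we have
\begin{equation}\label{eq:d}
\E\norm{d_k}^2
\le\frac{2(1+3r)^2}{\alpha^2}\Big(\E\norm{e_k}^2+\frac{\E\norm{e_{k-1}}^2}{\alpha^2}\Big)
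\le(G-1)\,\theta V_k .
\end{equation}
Adding \(\theta\,\E\norm{e_k}^2\le\theta V_k\) yields \(V_{k+1}\le G\theta V_k+C\sigma^2/\alpha\), which is~\eqref{eq:rec}. As \(V_0<\infty\), all \(V_k\) are finite by induction. Iterating~\eqref{eq:rec} gives~\eqref{eq:unrolled}, and \(\rho\le1/2\) gives the last claim.
\end{proof}

\paragraph{Interpretation.}
In~\eqref{eq:hb}, the past enters with weight \(O(1/\alpha)\) and the noise with weight \(\gamma/\sqrt\alpha\). For a long step the gradient at the new point is thus close to \(\gamma\zeta_k/\sqrt\alpha\). Strong convexity bounds the error by \(1/\mu\) times the gradient, which accounts for the level \(\gamma^2\sigma^2/(\mu^2\alpha)\).

\begin{remark}[A faster contraction]
The inequality \(V_{k+1}\le G\theta V_k+C\sigma^2/\alpha\) used only \(\theta\ge\alpha^{-2}\). Choosing \(\theta=\alpha^{-2}\) gives the factor \(G/\alpha^2\), so \(\alpha>\sqrt G\) already suffices for contraction. This order cannot be improved. For \(f(x)=\frac\mu2\norm x^2\), \(\Sigma=0\) and \(v_0=0\), the scheme gives \(v_k=0\) and \(x_k=(1+\alpha)^{-k}x_0\), hence \(V_{k+1}=(1+\alpha)^{-2}V_k\).
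\end{remark}

\subsection{The asymptotic constant}

The interpretation above can be made exact.

\begin{proposition}[Large-step limit]\label{prop:constant}
Under Assumptions~\ref{ass:sc}--\ref{ass:noise}, suppose that \(\nabla f\) is differentiable at \(x^\star\), and let \(H:=\nabla^2f(x^\star)\). Then
\[
\lim_{\alpha\to\infty}\ \limsup_{k\to\infty}\
\Big|\,\alpha\,\E\norm{e_k}^2-\gamma^2\tr\big(H^{-1}\Sigma H^{-1}\big)\Big|=0 .
\]
\end{proposition}
\noindent\textbf{Proof.} See Appendix~\ref{app:constant}.

\paragraph{Comparison to the general bound.}
For \(H=\mu I\) and \(\sigma^2=\tr(\Sigma)>0\), the limiting constant is \(r^2\sigma^2\). By~\eqref{eq:unrolled}, no \(C<r^2\) can then satisfy~\eqref{eq:rec} for all \(\alpha\), whatever the value of \(G\). For quadratic \(f\) and isotropic noise we recover the constant of~\cite[Proposition~3.2]{LH}, without computing a stationary covariance. The formula also applies to ridge-logistic regression, where~\cite{LH} observe a plateau of the scaled error numerically but give no expression for its height.

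\subsection{Varying stepsizes \(\alpha_k\) and \(\gamma_k\)}\label{sec:varying}

Replace \((\alpha,\gamma)\) in~\eqref{eq:x}--\eqref{eq:v} by \((\alpha_k,\gamma_k)\), with deterministic steps and \(\gamma_{k+1}=(\gamma_k+\alpha_k\mu)/(1+\alpha_k)\), \(\gamma_0>0\). The next statement is the recursion of~\cite[Theorem~3.2]{LH}, with no upper bound required on the steps.

\begin{proposition}[Varying steps]\label{prop:vary}
Let Assumptions~\ref{ass:sc}--\ref{ass:noise} hold and let \(\alpha_k\ge\underline\alpha\ge1\). Define \(G\), \(C\) and \(V_k\) as in Theorem~\ref{thm:main}, but with \(r:=\max\{1,\gamma_0/\mu\}\) and \(\theta:=1/\underline\alpha\). Then for all \(k\ge1\),
\[
V_{k+1}\le\frac{G}{\underline\alpha}\,V_k+\frac{C\sigma^2}{\alpha_k}.
\]
\end{proposition}
\noindent\textbf{Proof.} See Appendix~\ref{app:vary}.

\subsection{Inexact inner solves}

We return to constant parameters. The implementation in~\cite{LH} computes \(x_{k+1}\approx\prox_{\lambda f}(c_k+\xi_k)\), where
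\[
\tau=\frac1\alpha+\frac\mu\gamma,\qquad
\lambda=\frac{\alpha}{\gamma(1+\tau)},\qquad
c_k=\frac{v_k+\tau x_k}{1+\tau},\qquad
\xi_k=\frac{\sqrt\alpha\,\zeta_k}{1+\tau},
\]
and then obtains \(v_{k+1}\) from~\eqref{eq:x}. Accuracy is measured by the residual
\[
g_k:=x_{k+1}-c_k-\xi_k+\lambda\nabla f(x_{k+1}).
\]

\begin{proposition}[Residuals and arbitrary noise]\label{prop:inexact}
Let Assumption~\ref{ass:sc} hold, let \(\alpha\ge1\), and let \((x_0,v_0)\) be square integrable. Suppose only that \(\E\norm{\zeta_k}^2\le\sigma^2\) and \(\E\norm{g_k}^2\le\delta^2\) for all \(k\), with no centering or independence. In the notation of Theorem~\ref{thm:main},
\[
V_{k+1}\le\frac{3G}{\alpha}\,V_k+\frac{3C\sigma^2}{\alpha}+\frac{3(1+2r)^2\delta^2}{\alpha^2}.
\]
\end{proposition}
\noindent\textbf{Proof.} See Appendix~\ref{app:inexact}.

\paragraph{Takeaway.}
The \(1/\alpha\) law does not come from averaging the noise. It holds for biased and correlated perturbations, and a fixed residual tolerance affects only a lower-order term.

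\section{Conclusion and future work}\label{sec:conclusion}

The mean-square theorem for \IRONfi{} follows from pairing the heavy-ball equation~\eqref{eq:hb} with the new error. Like the original argument, this one yields contraction only above a stepsize threshold. Below the threshold the past is no longer a small term, and a noisy version of the energy estimate of~\cite{LC} is the natural tool. It would also be useful to have an equally direct treatment of mini-batch objectives, for which the function inside the implicit step is itself random.

\appendix
\section{Appendix - Proofs of the complements}\label{app}

\subsection{Proof of Proposition~\ref{prop:constant}}\label{app:constant}
\begin{proof}
For \(y\in\R^n\), let \(x^\star+T(y)\) be the minimizer of \(f-\ip y\cdot\), that is, the unique solution of \(\nabla f(x)=y\). Then \(T(0)=0\), and \(T\) is \(1/\mu\)-Lipschitz by strong monotonicity. The matrix \(H\succeq\mu I\) is invertible and \(y=HT(y)+o(\norm{T(y)})\), so \(T(y)=H^{-1}y+o(\norm y)\) as \(y\to0\).

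Theorem~\ref{thm:main} gives \(\limsup_k\norm{e_k}_{L^2}=O(\alpha^{-1/2})\) as \(\alpha\to\infty\). Hence, by~\eqref{eq:hb},
\[
\limsup_{k\to\infty}\norm{\nabla f(x_{k+1})-\gamma\zeta_k/\sqrt\alpha}_{L^2}=O(\alpha^{-3/2}).
\]
Since \(e_{k+1}=T(\nabla f(x_{k+1}))\) and \(T\) is Lipschitz,
\[
\limsup_{k\to\infty}\norm{\sqrt\alpha\,e_{k+1}-\sqrt\alpha\,T(\gamma\zeta_k/\sqrt\alpha)}_{L^2}=O(1/\alpha).
\]
As \(\alpha\to\infty\), the vector \(\sqrt\alpha\,T(\gamma\zeta_k/\sqrt\alpha)\) converges pointwise to \(\gamma H^{-1}\zeta_k\), and its norm is at most \(r\norm{\zeta_k}\). By dominated convergence it converges in \(L^2\), uniformly in \(k\) because the \(\zeta_k\) have the same law. The claim follows from \(\E\norm{\gamma H^{-1}\zeta_k}^2=\gamma^2\tr(H^{-1}\Sigma H^{-1})\).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:vary}}\label{app:vary}
\begin{proof}
Each \(\gamma_{k+1}\) is a convex combination of \(\gamma_k\) and \(\mu\), so \(0<r_k:=\gamma_k/\mu\le r\). Put \(\alpha_{-1}:=\alpha_0\) and \(x_{-1}:=x_0-\alpha_0(v_0-x_0)\). Substituting \(v_k=x_k+(x_k-x_{k-1})/\alpha_{k-1}\) and the corresponding formula for \(v_{k+1}\) gives~\eqref{eq:split} with \((\alpha_k,r_k)\) in place of \((\alpha,r)\), except that now
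\[
d_k=\frac1{\alpha_k}\Big[\Big(1+r_k+\frac{r_k}{\alpha_k}+\frac{r_k}{\alpha_{k-1}}\Big)e_k-\frac{r_k}{\alpha_{k-1}}\,e_{k-1}\Big].
\]
This vector satisfies~\eqref{eq:d} with \(\underline\alpha\) in place of \(\alpha\). The same inner product then yields
\(\E\norm{e_{k+1}}^2\le(G-1)\theta V_k+r^2\sigma^2/\alpha_k\). Add \(\theta\,\E\norm{e_k}^2\le\theta V_k\) to conclude.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:inexact}}\label{app:inexact}
\begin{proof}
Substituting \(v_k=x_k+(x_k-x_{k-1})/\alpha\) into \(c_k\) shows that \(g_k/\lambda\) is the left side of~\eqref{eq:hb} minus its right side. Thus~\eqref{eq:split} holds with the extra term \(g_k/(\lambda\mu)\) on the right, where
\[
\frac1{\lambda\mu}=\frac{1+r}\alpha+\frac r{\alpha^2}\le\frac{1+2r}{\alpha}.
\]
Pairing with \(e_{k+1}\) as before and using \(\norm{a+b+c}^2\le3(\norm a^2+\norm b^2+\norm c^2)\), we get
\[
\norm{e_{k+1}}^2\le3\norm{d_k}^2+\frac{3r^2}{\alpha}\norm{\zeta_k}^2+\frac{3(1+2r)^2}{\alpha^2}\norm{g_k}^2 .
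\]
Take expectations, apply~\eqref{eq:d}, and add \(\theta\,\E\norm{e_k}^2\le\theta V_k\).
\end{proof}

\end{document}
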